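# LINEAR PROGRAMMING PUTS A PRICE ON STAYING SINGLE

Claude

*Autonomous unpublished manuscript*

Vande Vate's linear program for stable marriage can acquire fractional extreme points when its equations are relaxed so that people may stay single. For n men and n women with complete strict preferences, this paper measures the worst-case damage in terms of δ, the expected number of single men in a fractional solution. Fractional extreme points first appear when δ is of order $1/n^2$. The additive integrality gap is of order $\min\{n\delta,\sqrt{n\delta}\}$ for sums of utilities in $[0,1]$ that respect the preferences. For arbitrary non-negative values, the integrality ratio is $1+(n^2\delta)^{1/3}$, up to a factor $O(\log(2n/\delta))$.

stable matching * linear programming * integrality gap

## 1. Introduction

Gale and Shapley [3] proved that n men and n women can always be married stably. Vande Vate [13] described the convex hull of the stable matchings by a small linear system. Rothblum [11] extended the description to incomplete lists, and Roth et al. [10] studied its dual. Teo and Sethuraman [12] gave a geometric way to write each solution as a lottery over stable matchings. Rothblum's system is now known to be totally dual integral [6], and even box-totally dual integral [1].

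At the end of his paper, Vande Vate asked whether the requirement that everyone marry could be dropped. He wrote down the resulting packing program and reported an example of Cameron in which it has a fractional extreme point. The integer solutions of this program are the matchings in which no two *married* people prefer each other to their spouses. They have since been studied as *internally stable* matchings, by Liu et al. [9] for kidney exchange and by Lin et al. [8] for markets with ties. A different weakening, worker-quasi-stability, does have a small exact linear description [4].

Cameron's example leaves a quantitative question, which does not seem to have been asked: how much singlehood does it take to destroy integrality? Call the amount δ by which a solution falls short of n marriages its *deficiency*. Vande Vate's theorem is the case δ = 0. For complete strict preferences we prove the following.

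- If δ < 1, a single lottery over stable matchings gives every person the same distribution of partners as the fractional solution, up to an error of δ in each cumulative probability. The error does not depend on n (Theorem 1).
- Every extreme point with $\delta<1/(n^2+1)$ is a stable matching. This threshold is best possible up to a factor $8+o(1)$ (Theorem 2).
- Suppose the value of a marriage is the sum of the spouses' utilities, which lie in $[0,1]$ and respect their preferences. A solution can then beat every internally stable matching by an amount of order $\min\{n\delta,\sqrt{n\delta}\}$, and by no more (Theorem 3).
- For arbitrary non-negative values it can do so by a factor of at most $1+7(n^2\delta)^{1/3}$. This is best possible up to a factor $O(\log(2n/\delta))$ (Theorem 4).

We borrow from Teo and Sethuraman the idea of laying out each person's partners along the unit interval. Their argument rests on the fact, due to Roth et al., that the stability constraint is tight for each pair of positive weight. This fails when δ > 0, and we use a counting argument on truncated lists instead. The closest work we know on inexact solutions is that of Feder et al. [2], who obtain a stable matching from an approximate interior-point solution of a different formulation. Their aim is to find one stable matching quickly, while ours is to approximate a given fractional solution.

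## 2. A packing formulation

Let M and W be the sets of men and women, with $|M|=|W|=n$. Each person ranks all members of the opposite sex in a strict list, best at the top. We regard the list also as a ranking of the pairs containing that person. A *bottom segment* consists of the last k pairs on a list, for some k.

A *matching* is a set of disjoint pairs, identified with its incidence vector. A pair *blocks* a matching if both its members are married and prefer each other to their spouses. A matching with no blocking pair is *internally stable*. It is *stable* if, in addition, everyone is married.

For a set S of pairs, $x(S)$ is the sum of $x(e)$ over $e\in S$. Following [13], $x(m>,w)$ is the weight that x puts on pairs below $(m,w)$ on the list of w, and $x(m,w>)$ is the weight below $(m,w)$ on the list of m. The total weights of m and w are $x(m,W)$ and $x(M,w)$. Let Q be the polytope defined by

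$$x(m,W)\le 1\quad\text{for each } m\in M, \tag{1}$$

$$x(M,w)\le 1\quad\text{for each } w\in W, \tag{2}$$

$$x(m>,w)+x(m,w)+x(m,w>)\le 1\quad\text{for each }(m,w)\in M\times W, \tag{3}$$

$$x(m,w)\ge 0\quad\text{for each }(m,w)\in M\times W. \tag{4}$$

This is system (13)–(16) of [13]. At a matching, the left side of (3) equals 2 if $(m,w)$ blocks, and is at most 1 otherwise. So the integer points of Q are the internally stable matchings.

For $x\in Q$, put $d(m)=1-x(m,W)$ and $d(w)=1-x(M,w)$. The deficiency of x is

$$\delta(x)=n-x(M\times W)=\sum_m d(m)=\sum_w d(w).$$

The face $\delta(x)=0$ is the feasible region of Vande Vate's original program.

With each pair $e=(m,w)$ we associate the numbers

$$a(e)=x(m>,w),\qquad b(e)=1-x(e)-x(m,w>),\qquad s(e)=b(e)-a(e),$$

and the intervals

$$I_W(e)=[a(e),\,a(e)+x(e)],\qquad I_M(e)=[b(e),\,b(e)+x(e)].$$

The intervals $I_W(e)$ of woman w tile $[0,1-d(w)]$, from her worst partner to her best. The intervals $I_M(e)$ of man m tile $[d(m),1]$, from his best partner to his worst. The number $s(e)$ is the slack in (3), so $a(e)\le b(e)$.

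We use three classical facts.

(A) Every set E of pairs contains a matching μ such that each pair of $E\setminus\mu$ has a member who is married under μ and prefers that spouse to the other member [3,5].

(B) Every solution of (1), (2) and (4) is a convex combination of matchings (the Birkhoff–von Neumann theorem).

(C) If μ and μ′ are stable and $(m,w)\in\mu'\setminus\mu$, then one of m and w prefers μ and the other prefers μ′ [5,7].

Any example can be *padded* with new couples who rank each other first and whom the original people rank last. Giving these couples weight 1 preserves (1)–(4) and the deficiency.

## 3. Fractional extreme points

The main tool is the following lemma. Fix a window of length at least $\delta(x)$ inside the unit interval. Then everyone can be stably married to a partner whose interval meets the window.

**Lemma 1.** *Let $x\in Q$ and $0<\theta\le\theta+L<1$. There is an internally stable matching $\mu_\theta$ such that:*

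*(i) for each $e\in\mu_\theta$, both $I_M(e)$ and $I_W(e)$ meet $[\theta,\theta+L]$;*

*(ii) the number r of single men satisfies $r=0$ or $rL<\delta(x)$.*

*In particular, $\mu_\theta$ is stable if $L\ge\delta(x)$.*

**Proof.** Call e *early* if $a(e)+x(e)<\theta$, and *late* if $b(e)>\theta+L$. A woman's early pairs form a bottom segment of her list, of weight less than θ. A man's late pairs form a bottom segment of his list, of weight less than $1-\theta-L$.

Apply (A) to the set E of pairs that are neither early nor late, and call the result μ. Since $a(e)\le b(e)$, every pair of E satisfies (i). No pair of E blocks μ. An early pair cannot block, because its woman, if married, has a better husband. Likewise a late pair cannot block. Thus μ is internally stable.

For a married man m, let $F(m)$ consist of the pairs he ranks above his marriage. For a single man, let it consist of his pairs that are not late. For a married woman w, let $G(w)$ consist of the pairs she ranks below her marriage. For a single woman, let it consist of her early pairs.

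We claim that each $f=(m,w)\in F(m)$ lies in $G(w)$. Such a pair is not late and is not in μ. If it is early, it lies in $G(w)$ whether or not w is married. Otherwise $f\in E\setminus\mu$. Since m has no wife whom he prefers to w, (A) gives w a husband whom she prefers to m. This proves the claim, and so

$$\sum_m x(F(m))\le\sum_w x(G(w)).$$

If $e=(m,w)\in\mu$, then $x(F(m))=b(e)-d(m)$ and $x(G(w))=a(e)$. For single people, $x(F(m))>\theta+L-d(m)$ and $x(G(w))<\theta$. Hence, if $r\ge1$,

$$\sum_{e\in\mu}b(e)+r(\theta+L)-\delta(x)<\sum_{e\in\mu}a(e)+r\theta .$$

Since $a(e)\le b(e)$, this gives $rL<\delta(x)$. □

We let $\mu_\theta$ depend on θ only through E, so that it is a step function of θ. Choosing θ at random then gives a lottery.

**Theorem 1.** *Let $x\in Q$ have deficiency $\delta<1$. There is a convex combination y of stable matchings such that, for each bottom segment S of each person's list,*

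$$x(S)-\delta\le(1-\delta)\,y(S)\le x(S). \tag{5}$$

*In particular, $|x(S)-y(S)|\le\delta$.*

**Proof.** Take $L=\delta$ and let y be the average of $\mu_\theta$ over $\theta\in(0,1-\delta)$. Then $(1-\delta)y(S)$ is the measure of the set of θ for which $\mu_\theta$ contains a pair of S. Put $\tau=x(S)$.

If S belongs to a woman, its intervals tile $[0,\tau]$ and her other intervals lie in $[\tau,1]$. By Lemma 1(i), her marriage is in S whenever $\theta<\tau-\delta$, and only if $\theta\le\tau$. If S belongs to a man, its intervals tile $[1-\tau,1]$. His marriage is in S whenever $\theta>1-\tau$, and only if $\theta\ge1-\delta-\tau$. Both cases give (5). □

When δ = 0, (5) says that $x=y$, which is Vande Vate's theorem. The error δ cannot be reduced, as one sees by removing weight δ from one pair of a stable matching.

Theorem 1 also applies to inexact solutions of the original program. Suppose a doubly stochastic vector violates each constraint (3) by at most ε. Dividing it by $1+\varepsilon$ gives a point of Q with deficiency at most $n\varepsilon$. So the vector agrees with some lottery over stable matchings to within $(n+1)\varepsilon$ on every bottom segment.

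The lottery y may have to use pairs to which x gives no weight, even when δ is very small.

**Lemma 2.** *For each $n\ge5$ there are preferences and a point $x\in Q$ with $\delta(x)\le 8/((n-2)^2+4)$ whose support contains no stable matching.*

**Proof.** See Appendix. □

We can now locate the first fractional extreme point.

**Theorem 2.** *For all preferences, each extreme point of Q with deficiency less than $1/(n^2+1)$ is a stable matching. For each $n\ge5$ there are preferences for which Q has a fractional extreme point with deficiency less than $8/(n-2)^2$.*

**Proof.** Let x be an extreme point with deficiency $\delta<1/(n^2+1)$. Choose $n^2$ of the constraints (1)–(4) which, taken as equations, have x as their only solution. Apply Lemma 1 with $L=\delta$ and $\theta\in(0,1-\delta)$. We ask when a chosen constraint can be slack at the stable matching $\mu_\theta$.

Constraints (1) and (2) are never slack. If $x(e)=0$ but $e\in\mu_\theta$, then $I_W(e)$ is the single point $a(e)$, so $\theta\le a(e)\le\theta+\delta$.

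Suppose next that (3) for e is tight at x but slack at $\mu_\theta$. Then $a(e)=b(e)$, and both members of e prefer their spouses to each other. The man's interval for his wife ends no later than $b(e)$, and the woman's interval for her husband starts no earlier than $a(e)$. Both intervals meet the window, so again $\theta\le a(e)\le\theta+\delta$.

Thus each chosen constraint is slack on a set of θ of measure at most δ. Since $n^2\delta<1-\delta$, some $\mu_\theta$ makes them all tight, and $x=\mu_\theta$.

For the second statement, write the point x of Lemma 2 as a convex combination of extreme points with positive coefficients. One of them has deficiency at most $\delta(x)<1$. Its support lies in that of x. If it were integer valued, it would be a stable matching, contrary to Lemma 2. □

The same order of magnitude appears if we pay people to marry instead of requiring it.

**Corollary 1.** *Let $c\in[0,1]^{M\times W}$, and maximize $\sum_e(c(e)+\lambda)x(e)$ over Q. If $\lambda>n^2$, every optimal solution is a convex combination of stable matchings. If $n\ge5$ and $0\le\lambda<n(n-4)/8$, there are preferences and values c for which no stable matching is optimal.*

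**Proof.** Let $c^*$ be the largest value of a stable matching. If $\delta=\delta(x)<1$, applying (5) to two consecutive segments gives $x(e)\le y(e)+\delta$. Hence $cx\le c^*+n^2\delta$, and this is trivial when $\delta\ge1$. The objective at x is therefore at most $c^*+\lambda n-(\lambda-n^2)\delta$. For $\lambda>n^2$, an optimal x has δ = 0.

For the second statement, take x from Lemma 2 and let c be the indicator of its support. The objective is $(1+\lambda)(n-\delta(x))$ at x, and at most $(1+\lambda)n-1$ at each stable matching. The bound on λ gives $(1+\lambda)\delta(x)<1$. □

## 4. The integrality gap

We now ask how far a solution of given deficiency can overstate what integer solutions achieve. Let $z(c)$ be the largest value $c\mu$ of an internally stable matching μ of any size.

Call c *utilitarian* if $c(m,w)=\varphi_m(w)+\varphi_w(m)$, where each person's utility φ takes values in $[0,1]$ and is non-increasing down that person's list. The next example has a gap of 1/2 at a deficiency of about $2/n$.

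**Example.** Let $T\ge7$. The men are $m_1,\dots,m_T,u_1,\dots,u_{T-1}$ and the women are $w_1,\dots,w_T,v_2,\dots,v_T$. A person's subscript is his or her *level*.

The *favorites* of $m_i,u_i,w_i,v_i$ are $v_i,w_{i+1},u_i,m_{i-1}$, respectively, except that $m_1$ and $w_T$ have none. Each person ranks his or her favorite first. Apart from that, men use the order $w_1,v_2,w_2,\dots,v_T,w_T$, and women use the order $m_T,u_{T-1},m_{T-1},\dots,u_1,m_1$. Table 1 defines x, with weight zero on all other pairs.

Table 1

| Pair | $(m_i,v_i)$ | $(m_i,w_i)$ | $(m_i,v_{i+1})$ | $(u_i,w_{i+1})$ | $(u_i,w_i)$ |
|---|---|---|---|---|---|
| $(T+1)\,x$ | $i$ | $1$ | $T-i$ | $i$ | $T-i+1$ |

Everyone has total weight 1, except that $m_1$ and $w_T$ have $T/(T+1)$. So the deficiency is $1/(T+1)$. To check (3), take a man m of level j and a woman w of level i.

- If w is the favorite of m, then $x(m>,w)=0$. If m is the favorite of w, then $x(m,w>)=0$. So (3) follows from (1) or (2).
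- If neither is the other's favorite and $j<i$, then again $x(m,w>)=0$.
- If neither is the other's favorite and $j\ge i$, then (3) counts only weight that m or w gives to non-favorites. These weights total $(T-j+1)/(T+1)$ for m and $i/(T+1)$ for w, and their sum is at most 1.

Give $m_i$ utility 1 for women of level at most i, and $w_i$ utility 1 for men of level at least i. All other utilities are 0. Summing from Table 1,

$$cx=T+\frac{2(T-1)}{T+1}\ge T+\frac32 .$$

In an internally stable matching, $m_i$ and $w_{i+1}$ cannot both have utility 1. Otherwise the wife w of $m_i$ has level at most i, and the husband m of $w_{i+1}$ has level at least $i+1$. Then m prefers w to $w_{i+1}$, and w prefers m to $m_i$, so $(m,w)$ blocks. Hence $z(c)\le T+1$. Giving each man his first choice yields a stable matching $\mu^*$ of value exactly $T+1$.

**Theorem 3.** *For $0<\delta\le n$, let $\Gamma(n,\delta)$ be the supremum of $cx-z(c)$ over all preferences, all utilitarian c and all $x\in Q$ with $\delta(x)\le\delta$. Then*

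$$\Gamma(n,\delta)\le\min\{2n\delta,\ 4\sqrt{n\delta}\},$$

*and for $n\ge14$,*

$$\Gamma(n,\delta)\ge\tfrac1{392}\min\{n\delta,\ \sqrt{n\delta}\}.$$

**Proof.** For a woman w, let $U_w(t)$ be her utility for the partner whose interval $I_W$ contains t. Define $U_m(t)$ from the intervals $I_M$ in the same way. Set each function equal to 1 on the part of $[0,1]$ that the intervals do not cover, and ignore the finitely many endpoints. Then $U_w$ is non-decreasing and $U_m$ is non-increasing. The integrals of these 2n functions sum to at least $cx$.

Let $0<L<1$ and choose θ uniformly in $(0,1-L)$. By Lemma 1(i), a woman married under $\mu_\theta$ has utility at least $U_w(\theta)$, and a married man has at least $U_m(\theta+L)$. The expectation of each of these quantities is at least the integral of the function minus L. Each single person falls short of his or her quantity by at most 1. So if every $\mu_\theta$ leaves at most r men single,

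$$z(c)\ge cx-2nL-2r .$$

For δ < 1, take $L=\delta$ and $r=0$. For δ < n, take $L=\sqrt{\delta/n}$ and $r=\sqrt{n\delta}$. Outside these ranges the two upper bounds follow from $cx\le2n$.

For the lower bound, suppose first that $n\delta\ge196$. Put $k=\lfloor\sqrt{n\delta}/14\rfloor$ and $T=\lfloor n/(2k)\rfloor\ge7$. Take k disjoint copies of the Example, with people in other copies ranked last, and pad to size n. All new utilities are 0. The deficiency is $k/(T+1)<2k^2/n\le\delta$. The bound $T+1$ still applies to the total utility in each copy, so the gap is at least $k/2\ge\sqrt{n\delta}/56$.

If $n\delta<196$, take one copy with $T=\lfloor n/2\rfloor$, use the point $\lambda x+(1-\lambda)\mu^*$ with $\lambda=n\delta/196$, and pad. The deficiency is at most δ and the gap is at least $\lambda/2$. □

For values unrelated to the preferences, it is not enough to give each person a partner of about the right rank. We must use the very pairs that x uses. The next lemma extends the complementary slackness property of Roth et al. [10], which is its case $\delta(x)=0$.

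**Lemma 3.** *For each $x\in Q$, $\sum_e x(e)s(e)\le\delta(x)$.*

**Proof.** We have $x(e)s(e)=\int_{I_M(e)}t\,dt-\int_{I_W(e)}t\,dt$. Summing over e gives

$$\sum_m\frac{1-d(m)^2}{2}-\sum_w\frac{(1-d(w))^2}{2}\le\sum_w d(w)=\delta(x).\qquad\square$$

**Theorem 4.** *For $0<\delta\le n$, let $R(n,\delta)$ be the supremum of $cx/z(c)$ over all preferences, all non-zero $c\ge0$ and all $x\in Q$ with $\delta(x)\le\delta$. Then*

$$\max\Big\{1,\ \frac{(n^2\delta)^{1/3}}{560\log_2(2n/\delta)}\Big\}\le R(n,\delta)\le 1+7(n^2\delta)^{1/3}.$$

**Proof.** The lower bound is proved in the Appendix. For the upper bound, put $\Delta=n^2\delta$ and $z=z(c)$. A single pair is internally stable, so $c(e)\le z$ for each e. Also, if $f=(m,w')$ blocks a matching containing $e=(m,w)$ and $e'=(m',w')$, then

$$a(e')+x(e')\le a(f)\le b(f)\le b(e). \tag{6}$$

*Case 1: $\Delta\le1$.* For $\theta\in[0,1)$, let $\pi_\theta$ consist of the pairs e with $b(e)\le\theta<a(e)+x(e)$. For such a pair, θ lies in both $I_M(e)$ and $I_W(e)$ and is the right endpoint of neither. So $\pi_\theta$ is a matching, and by (6) it is internally stable. Pair e belongs to it for a set of θ of measure $x(e)-\min\{x(e),s(e)\}$. By the Cauchy–Schwarz inequality and Lemma 3,

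$$cx\le z+z\sum_e\sqrt{x(e)s(e)}\le(1+\sqrt\Delta)\,z\le(1+\Delta^{1/3})\,z .$$

*Case 2: $\Delta>1$.* Let $h=\lceil(n/\delta)^{2/3}\rceil$. By Lemma 3, the pairs with $s(e)>1/h$ have total weight at most $\delta h$. They contribute at most $\delta hz$ to $cx$.

Split the remaining weight as $x_1+\dots+x_h$, where for $s(e)\le1/h$ the number $x_k(e)$ is the length of $I_M(e)\cap[(k-1)/h,\,k/h)$. Put $J_k=[(k-2)/h,\,k/h)$. In $x_k$, each man has total weight at most $1/h$. Each woman has at most $2/h$, because shifting these pieces left by $s(e)$ places them inside the non-overlapping sets $I_W(e)\cap J_k$. By (B), $(h/2)x_k$ is a convex combination of matchings contained in its support.

Let π be one of these matchings, and suppose f blocks π. In the notation of (6), $b(e)<k/h$ and

$$a(e')+x(e')=b(e')+x(e')-s(e')>(k-2)/h .$$

Hence $b(f)\in J_k$. Let $\beta_k$ be the number of pairs f with $b(f)\in J_k$. Each point lies in at most two of the $J_k$, so $\sum_k\beta_k\le2n^2$.

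Form a graph on the marriages of π, joining two when a member of one and a member of the other form a blocking pair. It has at most $\beta_k$ edges. A graph of chromatic number χ has at least $\chi(\chi-1)/2$ edges, so ours can be colored with at most $1+\sqrt{2\beta_k}$ colors. Each color class is internally stable, and thus $c\pi\le(1+\sqrt{2\beta_k})\,z$. Summing and using the Cauchy–Schwarz inequality,

$$\frac{cx}{z}\le\delta h+\frac2h\sum_{k=1}^h\big(1+\sqrt{2\beta_k}\big)\le\delta h+2+\frac{4n}{\sqrt h}\le2+6\Delta^{1/3}\le1+7\Delta^{1/3}.\qquad\square$$

## 5. Conclusions

How much singlehood the linear program tolerates depends on what is asked of it. Integrality of extreme points is guaranteed only up to a deficiency of order $1/n^2$. Each individual's prospects resemble those under a stable lottery as long as the deficiency is small compared with 1. The average utility per person is nearly attained by an internally stable matching as long as the deficiency is small compared with n.

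Two gaps remain. We have not found the best constant in Theorem 2, which lies asymptotically between 1 and 8. We also do not know how much of the logarithm in Theorem 4 is needed.

## Appendix

Both constructions start from one chain of about $n^2/4$ stable matchings on n couples. We alter the preferences so that each pair blocks at most one of the matchings we keep. One further matching, with few singles, then compensates for all the blocking pairs at once.

**The chain.** Let $q\ge4$, $p=q-2$ and $N=pq$. The *principals* are men $m_0,\dots,m_{p-1}$ and women $w_0,\dots,w_{q-1}$. The *extras* are men $u_0,\dots,u_{q-2}$ and women $v_1,\dots,v_{p-1}$. There are $2q-3$ people of each sex.

Identify $t=iq+j$, where $0\le i<p$ and $0\le j<q$, with the *cell* $(i,j)$ in row i and column j. Put $e_t=(m_i,w_j)$. For $1\le\sigma\le N+q-2$, put

$$g_\sigma=(u_{\sigma\bmod(q-1)},\ w_{\sigma\bmod q}).$$

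These pairs are distinct, because $N+q-2<q(q-1)$. Define

$$A_i=\{(m_h,v_{h+1}):h<i\}\cup\{(m_h,v_h):h>i\},\qquad B_t=\{g_{t+1},\dots,g_{t+q-1}\}.$$

The matching $A_i$ covers all extra women and all principal men but $m_i$. For $t=(i,j)$, the matching $B_t$ covers all extra men and all principal women but $w_j$. So everyone is married in

$$\mu_t=A_i\cup\{e_t\}\cup B_t .$$

Let H be the union of $\mu_0,\dots,\mu_{N-1}$. The *base lists* begin as in Table 2, omitting entries that do not exist. Pairs outside H come after these entries.

Table 2

| Person | Preferences |
|---|---|
| $m_i$ | $v_i,\ w_0,\ w_1,\dots,\ w_{q-1},\ v_{i+1}$ |
| $u_h$ | his pairs $g_\sigma$, by increasing σ |
| $w_j$ | $g_{j+N},\ e_{j+N-q},\ g_{j+N-q},\dots,\ e_{j+q},\ g_{j+q},\ e_j,\ g_j$ |
| $v_i$ | $m_{i-1},\ m_i$ |

As t increases, each man's wife in $\mu_t$ moves weakly down his list and each woman's husband moves weakly up hers. So no pair of one matching in the chain blocks another, and every $\mu_t$ is stable for the base lists.

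Let $\nu=A_0\cup B_{N-1}$. This matching leaves $m_0$ and $w_{q-1}$ single and gives every other principal his or her first choice, who is an extra. Every pair of H contains a principal, so ν is internally stable. Moreover, the left side of (3) vanishes at ν for every pair of principals. The changes made below preserve these first choices and keep the pairs of H above all others, so they preserve both properties of ν.

We use the following observation, which comes from adding the left sides of (3).

(D) Suppose $\pi_1,\dots,\pi_T$ are matchings in which everyone is married, and ν is an internally stable matching with k single men. Suppose each pair blocks at most one $\pi_t$, and the left side of (3) vanishes at ν for each pair that blocks one. Then $(\pi_1+\dots+\pi_T+\nu)/(T+1)$ lies in Q and has deficiency $k/(T+1)$.

**Proof of Lemma 2.** Let q be the largest even integer with $2q-3\le n$. Then $q\ge4$ and $q\ge n/2$. Change the list of each $m_i$ so that it begins

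$$v_i,\ w_1,\ w_0,\ w_3,\ w_2,\ \dots,\ w_{q-1},\ w_{q-2},\ v_{i+1}.$$

The only comparisons reversed are those between $e_t$ and $e_{t+1}$ for even t. So for even t, no pair other than $e_{t+1}$ blocks $\mu_t$. Apply (D) to ν and the $N/2$ matchings $\mu_t$ with t even. This gives $x\in Q$ with

$$\delta(x)=\frac{1}{N/2+1}=\frac{2}{(q-1)^2+1}\le\frac{8}{(n-2)^2+4}.$$

Suppose the support of x contains a stable matching μ. Every pair $e_t$ in μ has t even, so returning to the base lists does not lower anyone's spouse relative to any other person. Thus μ is stable for the base lists too.

There are p principal men and only $p-1$ extra women, so μ contains some $e_t=(m_i,w_j)$, with t and j even. The pairs $g_{t+1}=(u,w_{j+1})$ and $g_{t+q}=(u,w_j)$ contain the same man u and are consecutive on his list. Woman $w_j$ prefers u to her husband $m_i$. So u must prefer his wife to $w_j$, and therefore likes her at least as well as $w_{j+1}$.

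Now $(u,w_{j+1})\in\mu_t$. Either this pair is also in μ, or (C), applied to the base lists, shows that $w_{j+1}$ prefers u to her husband in μ. She ranks $m_i$ above u, so in both cases she prefers $m_i$ to her husband. Under the changed lists, $m_i$ prefers her to $w_j$. Hence $(m_i,w_{j+1})$ blocks μ, a contradiction. Padding to size n completes the proof. □

**Proof of the lower bound in Theorem 4.** Taking x to be a stable matching and $c\equiv1$ shows that $R(n,\delta)\ge1$. Put

$$q=\lceil4(n/\delta)^{1/3}\rceil,\qquad k=\lfloor n/(2q)\rfloor,\qquad \ell=\lceil2\log_2q\rceil+1 .$$

Then $4\le q\le5(n/\delta)^{1/3}$ and $\ell\le7\log_2(2n/\delta)$. If $k=0$, then $(n^2\delta)^{1/3}<10$ and there is nothing more to prove. So assume $k\ge1$, which gives $k\ge n/(4q)\ge(n^2\delta)^{1/3}/20$.

*Choosing cells.* There is a set S of at least $N/2$ cells that contains no full subgrid with ℓ rows and ℓ columns. Indeed, a uniformly random set of cells has size at least $N/2$ with probability at least 1/2. It contains such a subgrid with probability at most $q^{2\ell}2^{-\ell^2}\le2^{-\ell}<1/2$.

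For each cell $t=(i,j)$ outside S, make two changes to the base lists. On the list of $m_i$, move $e_t$ above all his pairs $e_r$ with $r\in S$, keeping it below $v_i$ if $i\ge1$. On the list of $w_j$, exchange $e_t$ with $g_t$ if $t\ge1$.

Let $r\in S$. Man $m_i$ prefers the moved pair $e_t$ to his marriage in $\mu_r$ only if $r\ge iq$. Woman $w_j$ prefers it to hers only if $r\le t-q<iq$. Comparisons between unmoved pairs are unchanged. Thus $\mu_r$ is still stable for each $r\in S$.

*Making copies.* Take k copies of everyone. The list of a person in copy α is formed from the original's ranking of his or her partners in H, as follows.

- If the person and the partner are both principals, the partner is replaced by a block of all k copies of that partner, with copy α last.
- Otherwise the partner is replaced by copy α alone.

Everyone not yet listed comes afterwards. Let $\hat\mu_r$ and $\hat\nu$ be the unions of the k copies of $\mu_r$ and ν.

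Suppose a pair blocks $\hat\mu_r$, where $r\in S$. It comes from some pair f of H. If $f\notin\mu_r$, then f would block $\mu_r$. If $f\in\mu_r$ and f contains an extra, the blocking pair would belong to $\hat\mu_r$. So $f=e_r$. Hence each pair blocks at most one $\hat\mu_r$, and a pair that does consists of two principals.

In $\hat\nu$, each principal is again single or married to an extra who is his or her first choice. So (D) applies, and

$$x=\frac{1}{|S|+1}\Big(\hat\nu+\sum_{r\in S}\hat\mu_r\Big)\in Q,\qquad \delta(x)=\frac{k}{|S|+1}\le\frac{4k}{q^2}\le\frac{2n}{q^3}\le\delta .$$

For each cell $(i,j)\in S$ and each copy α, give the pair $(m_i^\alpha,w_j^\alpha)$ value 1. Give all other pairs value 0. Then $cx=k|S|/(|S|+1)\ge k/2$.

*Bounding $z(c)$.* Suppose an internally stable matching contains two pairs of value 1, say $(m_i^\alpha,w_j^\alpha)$ and $(m_{i'}^\beta,w_{j'}^\beta)$ with $i'q+j'\le iq+j$. Consider the pair $f=(m_i^\alpha,w_{j'}^\beta)$.

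If $i'=i$, then $\alpha\ne\beta$ and $j'\le j$. The woman of f prefers f to her marriage, because her own copy is last in its block. So does the man, either because $j'<j$ or because his own copy is last. Then f would block. Hence $i'<i$.

Since $i'<i$, the woman of f prefers f to her marriage, whether or not cell $(i,j')$ was moved. The man would prefer f to his marriage if $(i,j')\notin S$. He would also prefer it if $j'=j$, since then $\alpha\ne\beta$. So $j'\ne j$ and $(i,j')\in S$.

The pairs of value 1 in the matching therefore occupy cells $(i_1,j_1),\dots,(i_\rho,j_\rho)$ with $i_1<\dots<i_\rho$ and distinct columns, and $(i_\sigma,j_\tau)\in S$ whenever $\tau\le\sigma$. If $\rho\ge2\ell-1$, the rows $i_\ell,\dots,i_{2\ell-1}$ and the columns $j_1,\dots,j_\ell$ form a full subgrid of S, which is impossible. Hence $z(c)<2\ell$.

The instance has $k(2q-3)\le n$ people of each sex. Pad it to size n, with value 0 on all new pairs. This changes neither $cx$ nor $z(c)$, and so

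$$R(n,\delta)\ge\frac{k}{4\ell}\ge\frac{(n^2\delta)^{1/3}}{560\log_2(2n/\delta)}.\qquad\square$$
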